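# Tight Regret Bounds for Delayed Contextual Bandits with One Run of a Stable Regression Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of contextual multi-armed bandits (CMAB) with delayed feedback when the loss class is accessed only through one run of an online regression oracle with squared error $R$ and stability $\beta$. For $K$ actions, $T$ rounds and total delay $D$, Levy, Erez, Cohen and Mansour proved the bound $O(\sqrt{KTR}+\sqrt{d_{\max}D\beta})$ and asked whether the factor $\sqrt{d_{\max}}$ can be removed. For a constant delay, $R\gtrsim\log T$ and $\beta\ge1$, we show that the optimal regret against an oblivious adversary is
$$\Theta\Big(\min\big\{T,\ \sqrt{KTR}+\sqrt{D\Lambda}\big\}\Big),\qquad \Lambda=\min\Big\{KR,\ \frac{\beta\log K}{\log(1+\sqrt{\beta/R})}\Big\}.$$
In particular, for $\beta\le R$ the factor $\sqrt{d_{\max}}$ can be replaced by $(R/\beta)^{1/4}\sqrt{\log K}$, and by nothing smaller. The lower bound holds even if the learner drops, repeats, reorders or invents training examples. The matching algorithm uses only real observations, and gives priority to those whose predictions have drifted most.

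## 1 Introduction

In CMAB, a learner repeatedly sees a context, picks one of $K$ actions, and observes the loss of that action alone. A standard approach is to train one regression model online and turn its predictions into a distribution over actions. If the model has cumulative squared error $R$, this gives regret $O(\sqrt{KTR})$ [6].

When losses arrive late, the learner must act on an outdated model. Levy, Erez, Cohen and Mansour [10] addressed this by assuming that the oracle is *$\beta$-stable*: the squared sup-norm changes of its output sum to at most $\beta$ in expectation. Their algorithm DA-FA passes the observations to a single oracle in first-in-first-out (FIFO) order, and pays an extra $\sqrt{d_{\max}D\beta}$, where $d_{\max}$ is the largest delay. They asked whether $\sqrt{d_{\max}}$ can be removed, and whether weaker assumptions on the oracle suffice. Both questions are part of a more basic one: *given one run of an oracle with error $R$ and stability $\beta$, how much must delay cost?*

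**Summary of our main contributions.** With $\Lambda$ as in the abstract, the cost of a constant delay is $\sqrt{D\Lambda}$. It has three regimes.

| Stability | Optimal delay term, up to constants |
|---|---|
| $\beta\le R$ | $(\beta R)^{1/4}\sqrt{D\log K}$ |
| $R\le\beta\le KR$ | $\sqrt{D\beta\log K/\log(1+\beta/R)}$ |
| $\beta\ge KR$ | $\sqrt{KDR}$ |

(1) We prove this lower bound for every learner that uses one run of the oracle, whatever data it feeds (Theorem 4.1). The factor $\sqrt{d_{\max}}$ therefore cannot simply be deleted. For example, take $K=2$, $\beta=1$, $R=T^{1/3}$ and delay $\sqrt T$. The bound of [10] is linear, deleting the factor would give $T^{3/4}$, and the optimal regret is $T^{5/6}$.

(2) We match the lower bound up to universal constants (Theorem 5.1). For $\beta\le KR$, the guarantee holds for every FIFO delay sequence. Stability improves the rate only when $\beta\ll KR$, and is not needed for the last row of the table. For $\beta=O(R)$, contexts that adapt to the learner's actions cost at most a factor $O(\log T)$ (Theorem 5.5).

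(3) We show that $\sqrt{d_{\max}D\beta}$ is tight for every learner that, like DA-FA, feeds its observations in order (Proposition 3.1). We also show that extra copies of the oracle do not remove the factor $(R/\beta)^{1/4}$ if they are trained on observed data (Proposition 3.2).

### 1.1 Additional related work

**Contextual bandits with regression oracles.** The reduction to online regression is due to Foster and Rakhlin [6], building on Abe and Long [1]. Like [10], we use the log-barrier action rule of Foster et al. [5]. The closest lower bound is Theorem 4.3 of [10], from which we take the idea of an oracle that knows the true loss function and withholds it. That oracle is unstable, and is accurate on one particular input sequence. Ours are stable and accurate on every stream with unbiased labels.

**Delayed feedback.** Running $d+1$ copies of a base learner [15, 8] gives regret $O(\sqrt{K(d+1)TR})$ for delay $d$. Reductions that feed one instance in arrival order and pay for its drift appear in [9, 11]. Lower bounds based on blocks of rounds go back to [15, 3]. Shamir and Szlak [14] reduce the cost of delay by permuting the rounds themselves, whereas we permute only the training data. Additive delay penalties are known for linear and generalized linear models [7, 13], where the learner exploits the model's structure. Lower bounds on the number of oracle copies have been proved in another setting, multicalibration [4].

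**Prioritized replay.** Choosing training examples by their error [12], or by how much an update changes their loss [2], is common in practice. Our sampling rule is in this spirit.

## 2 Problem Setup

**Contextual bandits with delay.** In round $t\in[T]$ the learner sees a context $x_t\in\mathcal X$ and plays $a_t\in[K]$, where $K\ge2$. The loss $L_t\in[0,1]$ is drawn independently from a distribution determined by $(x_t,a_t)$, with mean $f_\star(x_t,a_t)$. It is delivered after the action of round $t+d_t$.

We write $D=\sum_td_t$ and $d_{\max}=\max_td_t$. The delays are FIFO if $t+d_t$ is nondecreasing. Contexts and delays are arbitrary but fixed in advance, except that Section 5.3 allows adaptive contexts. With $a_t^\star$ a minimizer of $f_\star(x_t,\cdot)$, the regret is
$$\mathcal R_T=\sum_{t=1}^T\big(f_\star(x_t,a_t)-f_\star(x_t,a_t^\star)\big).$$

**Oracles.** An oracle maps each finite sequence of examples $(z_i,y_i)\in(\mathcal X\times[K])\times[0,1]$ to a function $\mathcal X\times[K]\to[0,1]$. Appending an example is an *update*. Let $\hat f_i$ be the output before update $i$, and put
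$$\varepsilon_i=|\hat f_i(z_i)-f_\star(z_i)|,\qquad \Delta_i=\|\hat f_{i+1}-\hat f_i\|_\infty .$$

A random stream of at most $T$ updates is *faithful* if $\mathbb E[y_i\mid\text{past},z_i]=f_\star(z_i)$ at each update. The points $z_i$ and the decision to stop may be adaptive. An *$(R,\beta)$-oracle* satisfies
$$\mathbb E\sum_i\varepsilon_i^2\le R,\qquad \mathbb E\sum_i\Delta_i^2\le\beta$$
on every faithful stream. These are Assumptions 4.2 and 4.4 of [10].

**Single-run learners.** As in [10], the learner has no access to the loss class except through the oracle. It knows $K,T,D,d_{\max},R$ and $\beta$. A *single-run learner* maintains one input sequence and always sees the entire current output function. It may make up to $T$ updates, at any times and with any examples, but cannot undo them.

Logarithms are natural unless a base is shown, and $O,\Omega,\Theta$ hide only universal constants. We write $r=\sqrt{\beta/R}$.

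## 3 Warmup: Learners That Feed Observed Data

Both examples in this section use a constant delay $d$, contexts $x_t=t$, and Bernoulli losses with means
$$f_\star(x,a)=\tfrac12+\delta\sigma_x(-1)^a,$$
where the $\sigma_x$ are independent uniform signs. If nothing the learner has seen before playing round $t$ depends on $\sigma_t$, its expected regret in that round is $\delta$. A lower bound on average over the signs then holds for some fixed choice of them.

**Proposition 3.1.** *Let $1\le d\le T/2$ and $\beta\ge1$. Suppose that the learner's $i$-th update is always the delivered observation of round $i$. Then some instance with a $(1,\beta)$-oracle forces $\mathbb E\mathcal R_T=\Omega(\min\{T,\sqrt{d_{\max}D\beta}\})$.*

*Proof.* After $i$ updates with contexts $1,\dots,i$ in this order, the oracle outputs
$$\tfrac12+\delta\sigma_x(-1)^a\min\{1,(i+d+1-x)_+/d\}.$$
After any other sequence it outputs $f_\star$. Only the first out-of-order update can incur an error, and $\sum_i\Delta_i^2\le T\delta^2/d^2+\delta^2$. So $\delta=\min\{1/2,\ d\sqrt{\beta/(2T)}\}$ gives a $(1,\beta)$-oracle.

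When round $t>d$ is played, at most $t-d-1$ updates have been made, so $\sigma_t$ is still hidden. The regret is at least $\delta(T-d)$. ∎

**Proposition 3.2.** *Let $1\le d\le T$. Suppose that the learner may evaluate the oracle on any number of input sequences, using only contexts whose losses have been delivered. Then some instance with an $(R,\beta)$-oracle forces*
$$\mathbb E\mathcal R_T=\Omega\big(\min\{T,\ \sqrt D\,(R\min\{R,\beta\})^{1/4}\}\big).$$

*Proof.* Split $[T]$ into $J=\lceil T/(d+1)\rceil\le2T/d$ consecutive blocks of at most $d+1$ rounds, and let $k=\lceil1/r\rceil$. If the input contains $N$ examples from the block of $x$, the oracle predicts $\frac12+\delta\sigma_x(-1)^a\min\{1,N/k\}$.

On every sequence, $\sum_i\varepsilon_i^2\le Jk\delta^2$ and $\sum_i\Delta_i^2\le J\delta^2/k$. We may thus take $\delta^2=\min\{1/4,\ R/(Jk),\ k\beta/J\}$. No loss of a block is delivered before its last round has been played, so the regret is $\delta T$. ∎

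## 4 A Lower Bound for All Single-Run Learners

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $K\ge2$, $T\ge C$, $0\le d\le T$, $R\ge C\log T$ and $\beta\ge1$. For every single-run learner, there are an instance with constant delay $d$ and an $(R,\beta)$-oracle for which*
$$\mathbb E\mathcal R_T=\Omega\big(\min\{T,\ \sqrt{KTR}+\sqrt{D\Lambda}\}\big).$$

The oracle of Proposition 3.2 is easily fooled by a learner that feeds it the current context with an invented label. The oracle has no clock with which to notice this. Nor can it ignore all suspicious updates, because it must be accurate on every faithful stream.

Our oracle computes the posterior probability that a block has already been played, and refuses to reveal the block while that probability is small. After many refusals it audits the refused labels. We show that if they were mostly sent early, then with constant probability they are detectably biased. The dependence on $K$ comes from revealing the best action one letter at a time.

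### 4.1 Construction

Fix a learner and $d\ge1$. Choose integers $B\ge2$ and $m,k\ge1$ such that $B^m\le K$ and either $k=1$ or $B=2$. Choose $0<\delta\le1/(20m)$, and set
$$s=\delta/\sqrt B,\qquad n_0=\lceil800s^{-2}\log T\rceil .$$
We use the contexts $x_t=t$ and the $J$ blocks of Proposition 3.2, and require
$$s^2(n_0+Jkm)\le R/6400,\qquad Jm\delta^2/k\le\beta/8.\tag{1}$$

**Losses.** Label the actions by words in $[B]^m$, using every word at least once. For each $x\in[T]$, independently draw a uniform word $\theta_x$ and a uniform sign $\sigma_x$. Let $\omega$ collect all these variables, and let $\lambda_x(a)$ be the length of the longest common prefix of $a$ and $\theta_x$. The losses are Bernoulli with means
$$f_\star(x,a)=\tfrac12+s\sigma_x-\delta\lambda_x(a)\in[0.4,0.6].$$
The signs do not affect which action is best. Their role is to make invented labels detectable.

Call an update *late* if it is made after the last round of its context's block has been played. When an update is not late, no loss from that block has been delivered.

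**Oracle.** The oracle keeps a counter $c_b\in\{0,\dots,km\}$ for each block $b$, initially zero. It starts in *active* mode, where its output for $x$ in block $b$ is
$$\hat f(x,a)=\tfrac12+s\sigma_x\min\{1,c_b/k\}-\delta\min\{\lambda_x(a),c_b/k\}.$$
It has two absorbing modes. Once *frozen*, it never changes its output. Once *exposed*, it outputs $f_\star$.

An active oracle handles update $i$, with $z_i=(x,a)$ and $x$ in block $b$, as follows. The quantities $\pi_i$ and $\zeta_i$ are defined below.

1. Record the charge $h_i=\delta^2(\lambda_x(a)-c_b/k)_+^2$.
2. If $c_b=0$ and $\pi_i<1/40$, the update is *refused*. Otherwise set $c_b\leftarrow\min\{c_b+1,km\}$.
3. If $\sum_{j\le i}h_j>R/8$, become exposed. Otherwise, if this was the $n_0$-th refusal, compute the audit statistic
$$U=\sum_{j\le i}\zeta_j\big(y_j-f_\star(z_j)\big),$$
and become frozen if $U\ge sn_0/40$ and exposed if not.

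Let $\mathcal H_i$ be generated by whether update $i$ is made, by all earlier inputs, outputs and modes, and by $z_i$. In the game against the fixed learner, with $\omega$ random, define
$$\pi_i=\Pr(\text{update $i$ is late}\mid\mathcal H_i),\qquad \mu_i=\mathbb E[y_i\mid\mathcal H_i,\omega].$$
Set $\zeta_i=\operatorname{sign}(\mu_i-f_\star(z_i))$ if update $i$ is refused and $|\mu_i-f_\star(z_i)|\ge s/2$. Otherwise set $\zeta_i=0$.

This is a valid recursion on $i$, because the law of the game through the $i$-th input depends only on how the first $i-1$ inputs are handled. We fix measurable versions of $\pi_i$ and $\mu_i$ that are defined everywhere. For each $\omega$, the oracle is then a deterministic function of its input sequence.

### 4.2 Analysis

The following lemmas assume (1) and $T\ge1600^2$. They are proved in Appendix A.

**Lemma 4.2 (Validity).** *For every $\omega$, the construction is an $(R,\beta)$-oracle.*

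**Lemma 4.3 (Exposure).** *Against the fixed learner, the probability that the oracle is ever exposed is at most $0.9$.*

**Lemma 4.4 (Regret).** *On average over $\omega$, $\mathbb E\mathcal R_T\ge m\delta T/1600$.*

*Proof of Theorem 4.1.* We first obtain the delay term, for $d\ge1$. For large $C$ we have $s^2n_0\le800\log T+1\le R/12800$. Hence (1) holds for
$$\delta^2=\min\Big\{\frac1{400m^2},\ \frac{\min\{k\beta,BR/k\}}{12800\,Jm}\Big\}.$$
Since $J\le2T/d$, Lemmas 4.2 and 4.4 give an instance with regret $\Omega(\min\{T,\sqrt{D\Lambda'}\})$, where $\Lambda'=m\min\{k\beta,BR/k\}$. It remains to choose $B,m,k$ so that $\Lambda'=\Omega(\Lambda)$.

- If $\beta\le R$, take $B=2$, $m=\lfloor\log_2K\rfloor$ and $k=\lceil1/r\rceil$. Then $\Lambda'\ge m\sqrt{\beta R}$. Also $\log(1+r)\ge r\log2$, so $\Lambda\le\sqrt{\beta R}\log_2K\le2\Lambda'$.
- If $\beta>R$, take $k=1$, $B=\min\{K,\lceil r^2\rceil\}$ and $m=\lfloor\log K/\log B\rfloor$. Then $\Lambda'=m\min\{\beta,KR\}$. Since $B\le(1+r)^2$, we have $m\ge\max\{1,\ \log K/(4\log(1+r))\}$, so $\Lambda'\ge\Lambda/4$.

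For the delay-free term, keep $x_t=t$ and draw each $\theta_x$ uniformly from $[K]$. Use Bernoulli losses with
$$f_\star(x,a)=\tfrac12-\delta\,\mathbb I[a=\theta_x],\qquad\delta^2=\min\{1/100,\ KR/(40T)\}.$$
The oracle outputs $1/2$ until its cumulative squared error exceeds $R/2$, and outputs $f_\star$ afterwards. It is an $(R,\beta)$-oracle.

Compare this with the game whose output is always $1/2$. There, the learner's only information on $\theta_x$ is one loss, whose likelihood lies in $[0.4,0.6]$. Each update therefore has $a=\theta_x$ with probability at most $2/K$. The expected cumulative squared error is at most $2T\delta^2/K\le R/20$, so the two games differ with probability at most $1/10$. Each round is thus played suboptimally with probability at least $1/2-1/10$, and the regret is at least $0.4\,\delta T$.

The harder of the two instances proves the theorem. ∎

## 5 A Matching Upper Bound

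### 5.1 Algorithm: Drift-Prioritized Replay

The algorithm divides the rounds into blocks online. The first block is $I_1=\{1\}$. Block $I_{b+1}$ starts after $I_b$. It ends with the first of its rounds by whose end all losses of $I_b$ have been delivered, or at round $T$.

Suppose $I_b$ ends at $t$ and $n=|I_{b+1}|\ge2$. FIFO gives $d_t\ge n$ and $d_{t+j}\ge n-j$, so the delays in $I_{b+1}$ sum to at least $n(n-1)/2$. Consequently,
$$\sum_b|I_b|^2\le T+2D,\qquad|I_b|\le d_{\max}+1.\tag{2}$$

> **Algorithm 1.** Parameters $\gamma,\kappa,\alpha>0$. For $b=1,2,\dots$:
>
> 1. Let $g$ be the oracle's current output.
> 2. In round $t$, the $j$-th round of $I_b$, set $\gamma_t=\min\{\gamma,K/(\kappa j)\}$ and draw $a_t$ from
> $$p_t=\arg\min_{p\in\Delta([K])}\ \sum_ap(a)g(x_t,a)-\frac1{\gamma_t}\sum_a\log p(a).$$
> 3. When $I_b$ ends, toss a fair coin. On tails, or if $b=1$, go to the next block.
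> 4. Otherwise form a pool $P\subseteq I_{b-1}$ by keeping each round independently with probability $1/2$. Set $\delta=\kappa|I_{b-1}|$ and $\eta=\alpha/\delta$.
> 5. *Replay.* While the pool is nonempty, let $\hat f$ be the current output, and draw $t$ from the pool with probability proportional to
> $$\exp\big(\eta\,|\hat f(x_t,a_t)-g(x_t,a_t)|\big).$$
> Feed $((x_t,a_t),L_t)$ to the oracle and remove $t$ from the pool.

The oracle of Proposition 3.1 corrects each prediction slowly, and finishes just before that prediction is tested. Step 5 prevents this, since a prediction that starts to move tends to be tested while it is still wrong.

Let $V=\beta+\sqrt{\beta R}$.

**Theorem 5.1.** *Assume FIFO delays and an $(R,\beta)$-oracle.*

*(i) If $\beta\le KR$, then Algorithm 1 with*
$$\gamma=\sqrt{KT/R},\qquad\alpha=\tfrac13\log(e+r),\qquad\kappa=\sqrt{\frac{V\alpha}{(T+2D)\log K}}$$
*satisfies $\mathbb E\mathcal R_T=O(\sqrt{KTR}+\sqrt{D\Lambda})$.*

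*(ii) For any $\beta\le\infty$, Algorithm 1 with the constant rate $\gamma_t=\gamma=\sqrt{KT/((d_{\max}+1)R)}$ and any $\kappa,\alpha$ satisfies $\mathbb E\mathcal R_T=O(\sqrt{K(d_{\max}+1)TR})$.*

The function $r^2/\log(1+r)$ is increasing, so $\Lambda\ge KR/2$ whenever $\beta\ge KR$. For a constant delay, Theorems 4.1 and 5.1 thus give the characterization in the abstract.

### 5.2 Analysis

For the analysis, let the algorithm treat its last block after round $T$ in the same way as the others. Each loss is fed at most once and influences nothing beforehand. It may therefore be drawn at the moment it is fed, so the oracle's input stream is faithful.

**One replay.** Consider the replay of a pool $P$ with $|P|\le n$, starting from output $g$, and number its steps from $1$. Let $i(t)$ be the step at which $t$ is fed. Define the initial error and the drift of example $t$ by
$$v_t=|g(x_t,a_t)-f_\star(x_t,a_t)|,\qquad u_{i,t}=|\hat f_i(x_t,a_t)-g(x_t,a_t)|,$$
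and its truncated drift by
$$\tilde u_{i,t}=\min\{u_{\min(i,i(t)),\,t},\ v_t-\delta\}.$$
Let $\bar\varepsilon_i$ be the conditional mean of $\varepsilon_i$ just before the $i$-th draw. The *cost* of the replay is
$$Z=Z(P)=\frac1\delta\sum_i\Delta_i\big(\Delta_i+\varepsilon_i+e^{3\alpha}\bar\varepsilon_i\big).$$

The first lemma bounds the drift of the pool as a whole. The second handles one example, which is needed for actions that are played very rarely. The lemmas of this subsection are proved in Appendix B.

**Lemma 5.2 (Potential).** *For every $i\le|P|+1$, $\ \sum_{t\in P}e^{\eta\tilde u_{i,t}}\le ne^{\eta Z}$.*

**Lemma 5.3 (Insertion).** *Fix the oracle's input so far, and the contexts and actions of $P$ and of one more example $t\notin P$. In the replay of $P\cup\{t\}$,*
$$\mathbb E\big(u_{i(t),t}-\eta^{-1}\log n\big)_+\le2\,\mathbb EZ(P)+4\delta,$$
*where $Z(P)$ is the cost of replaying $P$ alone.*

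**One block.** Call $I_b$ *tested* if the coin at the end of $I_b$ is tails and the coin at the end of $I_{b+1}$ is heads. This has probability $1/4$, independently of the actions in $I_b$. A tested block is replayed from the same oracle state with which it was played.

Fix a block $I$ of length $n$ and condition on the history before it. Its actions are then independent. Define $v_t$ using the output $g$ with which $I$ is played, and write $\mathbb E'$ for expectation conditioned also on $I$ being tested. Put
$$w_t=1+\frac{\mathbb I[a_t=a_t^\star]}{p_t(a_t^\star)},\qquad Q_t=3+\frac1{p_t(a_t^\star)},$$
so that $\mathbb Ew_t=2$ and $\mathbb Ew_t^2=Q_t$.

**Lemma 5.4 (Block bound).**
$$\mathbb E'\sum_{t\in P}w_t\big(v_t-\varepsilon_{i(t)}\big)\le6n\,\mathbb E'Z+5n\delta+\frac{10}\eta\sum_{t\in I}\log Q_t .$$

*Proof of Theorem 5.1.* By first-order optimality, $g(x_t,a)-1/(\gamma_tp_t(a))$ does not depend on $a$. Averaging under $p_t$ gives
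$$\sum_ap_t(a)g(x_t,a)-g(x_t,a_t^\star)=\frac{K+3-Q_t}{\gamma_t}.$$
Replacing $g$ by $f_\star$ changes the left side by at most $\mathbb E[w_tv_t]$. The expected regret of round $t$ is therefore at most
$$\frac{K+3-Q_t}{\gamma_t}+\mathbb E[w_tv_t].\tag{3}$$

*Part (i).* We have $\mathbb E\sum_{t\in I}w_tv_t=2\,\mathbb E'\sum_{t\in P}w_tv_t$. Apply Lemma 5.4 and the inequality $2w_t\varepsilon_{i(t)}\le w_t^2/\gamma_t+\gamma\varepsilon_{i(t)}^2$. By (3), the regret of the block is at most
$$\sum_{t\in I}\Big(\frac{K+3}{\gamma_t}+\frac{20}\eta\log Q_t-\frac{Q_t}{2\gamma_t}\Big)+\gamma\,\mathbb E'\sum_i\varepsilon_i^2+12n\,\mathbb E'Z+10\kappa n^2 .$$

Consider the $j$-th round of the block. Here $(K+3)/\gamma_t\le3K/\gamma+3\kappa n$. Since $\alpha\ge1/3$, we also have $\gamma_t/\eta\le3Kn/j$. Using $\log Q\le\log A+Q/A$ with $A=1+40\gamma_t/\eta$, we obtain
$$\frac{20}\eta\log Q_t-\frac{Q_t}{2\gamma_t}\le\frac{20}\eta\log\frac{121Kn}j .$$
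These logarithms sum over $j\le n$ to at most $n\log(121eK)\le10n\log K$.

Now sum over blocks, using $\mathbb E'X\le4\,\mathbb EX$ for nonnegative $X$ and $nZ=\delta Z/\kappa$. By the Cauchy–Schwarz and Jensen inequalities, the expected sum of $\delta Z$ over all replays is at most
$$\beta+(1+e^{3\alpha})\sqrt{\beta R}\le4V.$$
With (2), this yields
$$\mathbb E\mathcal R_T\le\frac{3KT}\gamma+4\gamma R+\frac{192V}\kappa+\kappa(T+2D)\Big(13+\frac{200\log K}\alpha\Big).$$

Since $r\le\sqrt K$, we have $\alpha\le\log K$. The stated parameters therefore give
$$\mathbb E\mathcal R_T=O\Big(\sqrt{KTR}+\sqrt{(T+2D)\,V\log K/\alpha}\Big).$$
Considering $r<1$ and $r\ge1$ separately shows that $V/\alpha\le6\beta/\log(1+r)$. Monotonicity of $r^2/\log(1+r)$ gives $\beta\log K/\log(1+r)\le2KR$. Thus $V\log K/\alpha\le12\Lambda$, and $T\Lambda\le KTR$ finishes the proof.

*Part (ii).* Since $w_tv_t\le w_t^2/\gamma+\gamma v_t^2/4$, expression (3) is at most $3K/\gamma+\gamma\,\mathbb Ev_t^2/4$. In a tested block, each $t$ is fed first with probability at least $1/(2n)$, independently of the actions, and its error is then $v_t$. By (2), $\sum_t\mathbb Ev_t^2\le8(d_{\max}+1)R$. Hence $\mathbb E\mathcal R_T\le3KT/\gamma+2\gamma(d_{\max}+1)R$. ∎

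### 5.3 Adaptive contexts

Lemma 5.4 uses independence within a block. Randomizing the scale $\delta$ avoids this at a logarithmic cost, as we show in Appendix B.

**Theorem 5.5.** *Suppose that each context may depend on the earlier contexts and actions, and that the delays are fixed and FIFO. If $K\le T$ and $R\ge1$, a single-run learner achieves*
$$\mathbb E\mathcal R_T=O\Big(\big(\sqrt{KT(R+\beta)}+\sqrt{D(\beta+\sqrt{\beta R})}\,\big)\log T\Big).$$

## 6 Conclusions and Discussion

We characterized, up to universal constants, the regret attainable under a constant delay from one run of an oracle with given error and stability. The term $\sqrt{d_{\max}D\beta}$ is unavoidable when observations are fed in order. Drift-prioritized replay improves it to $\sqrt{D\Lambda}$, and no other use of the run does better.

Our lower bounds are worst-case over oracles. They do not limit an analysis of a particular oracle, such as the Hedge-based forecaster of [10]. They also do not cover learners that both copy the oracle and show it pending contexts, and we expect such learners to do better. Within the single-run model, we have not determined the exact rate for adaptive contexts, in particular when the adversary also sees the realized losses.

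## A Proofs for Section 4

Consider a martingale that starts at zero and moves only at refusals, with each increment in a predictable interval of length one. Refusals are predictable and number at most $n_0$. By the Azuma–Hoeffding inequality, its final value $M$ satisfies
$$\Pr(M\ge sn_0/40)\le e^{-s^2n_0/800}\le1/T.\tag{4}$$

*Proof of Lemma 4.2.* Each of the at most $Jkm$ counter increments moves the output by at most $(s+\delta)/k\le2\delta/k$. The update that causes exposure moves it by at most $1/2$. On every sequence, therefore,
$$\sum_i\Delta_i^2\le4Jm\delta^2/k+1/4\le\beta.$$

In active mode, $\varepsilon_i^2\le2s^2+2h_i$, and $\varepsilon_i=0$ if $c_b=km$. At most $n_0+Jkm$ active updates have $c_b<km$, and the charges total at most $R/8+1$. By (1), the squared errors in active mode total at most $R/3200+R/4+2$. An exposed oracle makes no errors.

On a faithful stream, the partial sums defining $U$ form a martingale. By (4), the oracle freezes with probability at most $1/T$, so frozen mode contributes at most $1$ in expectation. The total is at most $R$. ∎

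**A reference game.** Let the same learner face an oracle that uses the same functions $\pi_i$, is never exposed, and always freezes at the $n_0$-th refusal. We couple this game with the real one so that they agree until the real oracle is exposed.

The learner's *view* consists of its random seed, the outputs so far, and the delivered losses. In the reference game, the view determines the counters, and the outputs depend on $\theta_x$ only through its first $j=\lceil c_b/k\rceil$ letters. Condition on the view, on these letters, and on all coordinates of $\omega$ other than $\theta_x$. The likelihood of the remaining letters is constant, except for one factor in $[0.4,0.6]$ if $L_x$ has been delivered. This gives:

$(\ast)$ *In the reference game, the conditional law of the remaining letters of $\theta_x$ is at most twice the uniform law. It is exactly uniform before $L_x$ is delivered.*

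*Proof of Lemma 4.3.* We bound the two causes of exposure separately.

*Exposure through the charges.* Consider an active update $(x,a)$ in the reference game. By $(\ast)$, conditionally on the view,
$$\mathbb E(\lambda_x(a)-j)_+^2\le2\sum_{l\ge1}(2l-1)B^{-l}\le12/B.$$
If $k=1$, then $j=c_b/k$. Otherwise $B=2$ and $(\lambda_x(a)-c_b/k)_+^2\le2+2(\lambda_x(a)-j)_+^2$. In both cases the conditional mean of $h_i$ is at most $40s^2$.

The charge is zero when $c_b=km$. So the expected total charge is at most $40s^2(n_0+Jkm)\le R/160$. By Markov's inequality and the coupling, the charges cause exposure with probability at most $1/20$.

*Exposure through the audit.* We now work in the real game. We claim that
$$\Pr(\zeta_i\ne0\mid\mathcal H_i)\ge0.3\quad\text{whenever update $i$ is refused.}\tag{5}$$

Fix $x$, and restrict to the $\mathcal H_i$-measurable event that update $i$ is refused and has context $x$. Let $\mathcal C$ be generated by $\mathcal H_i$ and all of $\omega$ except $\sigma_x$. Let $\mathcal V$ add the learner's view at this update. Both $y_i$ and lateness are $\mathcal V$-measurable.

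On this event $c_b=0$ and no audit has occurred. The charges do not involve the signs, so no output or mode has depended on $\sigma_x$. Thus $\sigma_x$ enters the likelihood only through $L_x$, if it was delivered, as a factor $q\pm s$ with $q\ge1/4$. It follows that
$$\Pr(\sigma_x=\pm1\mid\mathcal V)=\frac{1\pm\rho}2,\qquad|\rho|\le4s\,\mathbb I[\text{late}]\le\tfrac15 .$$

Let $\mu^\pm$ be the values of $\mu_i$ for the two signs. By Bayes' rule,
$$\mu^\pm=\frac{\mathbb E[y_i(1\pm\rho)\mid\mathcal C]}{\mathbb E[1\pm\rho\mid\mathcal C]},\qquad\text{so}\qquad\big|\mu^\pm-\mathbb E[y_i\mid\mathcal C]\big|\le5s\Pr(\text{late}\mid\mathcal C).$$

Since $\pi_i<1/40$, Markov's inequality gives $\Pr(\text{late}\mid\mathcal C)\le1/10$ with probability at least $3/4$ given $\mathcal H_i$. In that case $|\mu^+-\mu^-|\le s$, whereas the two values of $f_\star(z_i)$ differ by $2s$. At least one of the signs then gives $|\mu_i-f_\star(z_i)|\ge s/2$. Each sign has probability at least $0.4$ given $\mathcal C$, which proves (5).

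Let $N\le n_0$ be the number of refusals, and $G\le N$ the number with $\zeta_i\ne0$. Put $q_0=\Pr(N=n_0,\ G<n_0/10)$. By (5),
$$0\le\mathbb E[G-0.3N]\le-0.2\,n_0q_0+0.7\,n_0(1-q_0),$$
so $q_0\le7/9$. On the other hand, if $G\ge n_0/10$, then
$$U\ge sn_0/20+\sum_i\zeta_i(y_i-\mu_i).$$
The last sum is a martingale for the filtration generated by $(\mathcal H_i,\omega)$. Applying (4) to its negative shows that the audit causes exposure with probability at most $7/9+1/T$.

Finally, $1/20+7/9+1/T\le0.9$. ∎

*Proof of Lemma 4.4.* For $t$ in block $b$, let $E_t$ be the event that, when round $t$ is played, $c_b=0$ and the oracle is not exposed. Let $O_b$ be the event that some update *opens* the block, meaning that it raises $c_b$ from $0$ to $1$.

The event that update $i$ opens the block is $\mathcal H_i$-measurable and implies $\pi_i\ge1/40$. So the block is opened by a late update with probability at least $\Pr(O_b)/40$, and $E_t$ holds in that case. It also holds if the block is never opened and the oracle is never exposed. By Lemma 4.3,
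$$\Pr(E_t)\ge\tfrac1{40}\Pr(O_b)+\Pr(O_b^c,\ \text{never exposed})\ge\tfrac1{400}.$$

Let $X_t=\mathbb I[\lambda_t(a_t)=0]$. When $X_t=1$, round $t$ has regret $m\delta$. In the reference game, $(\ast)$ shows that the variables
$$\mathbb I[c_b=0\text{ when round $t$ is played}]\,\big(X_t-(1-1/B)\big)$$
are martingale differences with variance at most $1/4$. By Doob's $L^2$ inequality, their largest absolute partial sum has expectation at most $\sqrt T$.

Under the coupling, the real game's sum $\sum_t\mathbb I[E_t](X_t-(1-1/B))$ is one of these partial sums. Therefore
$$\mathbb E\mathcal R_T\ge m\delta\Big(\tfrac12\sum_t\Pr(E_t)-\sqrt T\Big)\ge m\delta\Big(\frac T{800}-\sqrt T\Big)\ge\frac{m\delta T}{1600}.\qquad∎$$

## B Proofs for Section 5

Call an example $t$ that is still in the pool at step $i$ *near* if $|u_{i,t}-v_t|\le\delta$, and *far* otherwise. By the triangle inequality,
$$|u_{i,t}-v_t|\le|\hat f_i(x_t,a_t)-f_\star(x_t,a_t)|,\qquad|u_{i+1,t}-u_{i,t}|\le\Delta_i.\tag{6}$$
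In particular, feeding a far example gives $\varepsilon_i>\delta$.

Let $A_i^{\rm near}$ and $A_i^{\rm far}$ be the totals of the sampling weights $e^{\eta u_{i,t}}$ over the two groups, and let $\Psi_i=\sum_{t\in P}e^{\eta\tilde u_{i,t}}$. A near example has $\tilde u_{i,t}\ge u_{i,t}-2\delta$. The near examples thus contribute at least $e^{-2\alpha}A_i^{\rm near}$ to $\Psi_i$.

*Proof of Lemma 5.2.* Initially $\Psi_1\le n$. At step $i$, the only terms that can grow belong to examples still in the pool with $u_{i,t}<v_t-\delta$. Each grows by a factor of at most $e^{\eta\Delta_i}$. These examples are far and have $\tilde u_{i,t}=u_{i,t}$, so their total $A$ is at most $A_i^{\rm far}$. Their share $q=A/\Psi_i$ satisfies
$$q\le e^{2\alpha}\frac{A_i^{\rm far}}{A_i^{\rm far}+A_i^{\rm near}}\le\frac{e^{2\alpha}\bar\varepsilon_i}\delta ,$$
where the first inequality uses $\Psi_i\ge e^{-2\alpha}(A+A_i^{\rm near})$.

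We have $\log(\Psi_{i+1}/\Psi_i)\le\log(1+q(e^{\eta\Delta_i}-1))$. If $\Delta_i>\delta$, this is at most $\eta\Delta_i\le\eta\Delta_i^2/\delta$. If $\Delta_i\le\delta$, it is at most $qe^\alpha\eta\Delta_i\le\eta e^{3\alpha}\bar\varepsilon_i\Delta_i/\delta$. Summing over the steps proves the lemma. ∎

*Proof of Lemma 5.3.* Run the replay of $P$ alone, and track the drift $u_{i,t}$ of the absent example. Before step $i$, toss a coin with heads probability
$$\phi_i=\frac{e^{\eta u_{i,t}}}{e^{\eta u_{i,t}}+A_i^{\rm near}+A_i^{\rm far}},$$
where $\phi_{|P|+1}=1$. Let $\iota$ be the first index with heads. Before step $\iota$, this process has the law of the replay of $P\cup\{t\}$ before $t$ is drawn. It therefore suffices to bound $u_{\iota,t}$.

Call step $i$ *high* if $e^{\eta u_{i,t}}\ge A_i^{\rm near}$. At any other step $e^{\eta u_{i,t}}<e^{2\alpha}\Psi_i$, and Lemma 5.2 gives
$$u_{i,t}\le\eta^{-1}\log n+2\delta+Z.\tag{7}$$
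This bound also holds for $i=1$. Let $i_0\le\iota$ be the last index that equals $1$ or is not high.

A step that feeds a far example has $\Delta_i\le\Delta_i\varepsilon_i/\delta$, and every step has $\Delta_i\le\delta+\Delta_i^2/\delta$. Hence
$$u_{\iota,t}-u_{i_0,t}\le\sum_{i_0\le i<\iota}\Delta_i\le Z+\delta(1+H),$$
where $H$ counts the high steps before $\iota$ that feed a near example.

At a high step, the conditional probability of tails followed by a near draw is at most $\phi_i$. So $\mathbb EH\le\sum_i\Pr(\iota=i)=1$. Combining this with (7) at $i_0$ proves the lemma. ∎

*Proof of Lemma 5.4.* Write $\tilde u_t=\tilde u_{i(t),t}$ and $W=\sum_{t\in I}w_t$. For any $\tau\in[0,\infty]$, (6) gives
$$v_t-\varepsilon_{i(t)}\le\delta+\tilde u_t\le\delta+(u_{i(t),t}-\tau)_++\min\{\tilde u_t,\tau\}.\tag{8}$$
Apply the inequality $w\xi\le w\log w+e^\xi$ with $w=w_t\ge1$ and $\xi=\eta(\tilde u_t-Z)$. Together with Lemma 5.2, it gives the pathwise bound
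$$\sum_{t\in P}w_t\min\{\tilde u_t,\tau\}\le W\min\{Z,\tau\}+\frac1\eta\Big(n+\sum_{t\in I}w_t\log w_t\Big).\tag{9}$$

Take $\tau=\eta^{-1}\log n$. We multiply (8) by $w_t$, sum over $P$, and bound the three terms in expectation.

The first term contributes $n\delta$.

For the second, the set $P\setminus\{t\}$ and its actions are independent of $a_t$ and of whether $t\in P$. Lemma 5.3 therefore gives
$$\mathbb E'\big[\mathbb I[t\in P]\,w_t(u_{i(t),t}-\tau)_+\big]\le2\,\mathbb E'[Z\mid t\notin P]+4\delta\le4\,\mathbb E'Z+4\delta .$$

For the third, use (9) and $W\min\{Z,\tau\}\le2nZ+\tau(W-2n)_+$. Split $W=W'+W''$, where $W'$ sums the weights that are at most $\sqrt n$. Then $\mathbb EW'\le2n$, and independence gives $\operatorname{Var}W'\le2n^{3/2}$. Consequently,
$$\mathbb E(W'-2n)_+\log n\le\sqrt2\,n^{3/4}\log n\le3n,\qquad W''\log n\le2\sum_{t\in I}w_t\log w_t.$$
The third term thus contributes at most
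$$2n\,\mathbb E'Z+\frac1\eta\Big(4n+3\sum_{t\in I}\mathbb E[w_t\log w_t]\Big).$$

Jensen's inequality under the measure with density $w_t/2$ gives $\mathbb E[w_t\log w_t]\le2\log Q_t$. Also $\log Q_t\ge1$. Adding the three contributions proves the lemma. ∎

*Proof of Theorem 5.5.* Let $M=\lceil\log_2(6T^2)\rceil$, and set
$$\gamma=\frac1M\sqrt{\frac{KT}{R+\beta}},\qquad\kappa=\min\Big\{\frac1{6M\gamma},\ \sqrt{\frac V{T+2D}}\Big\}.$$
Run Algorithm 1 with $\gamma_t=\gamma$, with $\alpha=1$, and with the whole block as the pool. In each replay use $\delta=2^j\kappa$, where $j$ is drawn uniformly from $\{0,\dots,M-1\}$. A loss still influences nothing before it is fed, so the stream is faithful. Inequality (3) holds conditionally on the past and on $x_t$.

The optimality condition gives $1/p_t(a)\le K+\gamma$. Hence $w_t\le3T$ and $1\le W\le3T^2$. Call a block *matched* if it is tested and $2^j\le W<2^{j+1}$. Given the history through the block's last action, this has probability exactly $1/(4M)$.

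On a matched block, $\kappa W/2<\delta\le\kappa W$. The pathwise bounds (8) and (9), with $\tau=\infty$, give
$$\sum_{t\in I}w_t(v_t-\varepsilon_{i(t)})\le WZ+\delta W(2+\log(3T))\le\frac{2\delta Z}\kappa+3M\kappa W^2 .$$
Therefore, on a matched block,
$$Y:=\sum_{t\in I}\Big(w_tv_t-\frac{w_t^2}{2\gamma}\Big)-3M\kappa W^2\ \le\ \frac{2\delta Z}\kappa+\frac\gamma2\sum_i\varepsilon_i^2 .$$
The variable $Y$ is determined by the history through the block's last action, so $\mathbb EY=4M\,\mathbb E[Y\,\mathbb I[\text{matched}]]$. As before, the expected sum of $\delta Z$ over all replays is $O(V)$. The expected sum of $Y$ over all blocks is thus $O(M(V/\kappa+\gamma R))$.

The variables $w_t-2$ are martingale differences, so $\mathbb EW^2\le4n^2+\sum_{t\in I}\mathbb EQ_t$. Since $3M\kappa\le1/(2\gamma)$, the negative term in (3) absorbs all terms involving $Q_t$. By (2),
$$\mathbb E\mathcal R_T=O\Big(\frac{KT}\gamma+M\Big(\gamma R+\frac V\kappa+\kappa(T+2D)\Big)\Big).$$
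Substituting $\gamma$ and $\kappa$, and using $V\le2(R+\beta)$, completes the proof. ∎
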